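# A Convexity Proof of the Alignment Phenomenon in Simple Teacher-student Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of $m$ ReLU neurons trained on a single ReLU teacher is observed to end with every neuron pointing along the teacher. For planar Gaussian inputs, Anonymous (2021) proved that zero gradient forces this alignment when $m\le 2$, and obtained the same conclusion for general $m$ under an unproved determinant condition. We give a short, unconditional proof that treats all widths at once. It rests on the fact that the inputs on which the student's output is below the teacher's form a convex cone. The argument needs no trigonometric inequality, no determinant and no reduction to small width. One averaging step extends it to every input dimension.

## 1 Introduction

Very wide networks can fit their data while their weights barely move (Jacot et al., 2018; Du et al., 2019). Teacher-student networks of moderate width behave differently: in experiments, student neurons rotate until they point along teacher neurons. This led Anonymous (2021) to a basic question: *With one teacher neuron and $m$ student neurons, can the gradient vanish before all the students are aligned?*

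That paper works in dimension two and writes the zero-gradient condition as a system of trigonometric equations. It excludes non-aligned solutions for $m=2$ (its Theorem 3.1), for two special families of configurations (Theorems 4.1 and 4.4), and conditionally for all $m$ (Theorems 5.1 and 5.9).

In this paper, we prove the common conclusion of these five theorems for every $m$, with no additional hypothesis. We keep the gradient in the form of an expectation and study the sign of the residual, that is, the student's output minus the teacher's. At a critical point, the residual is orthogonal to the student. Convexity, together with the gradient equation of just one neuron, shows that its inner product with the teacher is non-negative. These two facts force the residual to vanish.

### 1.1 Related works

Closed forms for the Gaussian loss and its gradient go back to Cho and Saul (2009), Brutzkus and Globerson (2017) and Tian (2017). With several teacher neurons, spurious local minima can occur (Safran and Shamir, 2018). With one teacher neuron, Xu and Du (2023) prove that gradient descent converges from a small random initialization in sufficiently high dimension.

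The closest later work is Zimmermann et al. (2026). Their Proposition 12 shows that, in the plane, a critical point with positive output weights has at most twice as many student directions as there are teacher neurons. After merging parallel students, this bound and the $m\le2$ result of Anonymous (2021) together imply the planar theorem for all $m$. This is the simplest earlier route we know, so our contribution in the plane is the proof. A single elementary lemma replaces both the bound on the number of directions and the trigonometric analysis of two students. Zimmermann et al. also show, in any dimension, that local minima with positive output weights have all student directions in the span of the teachers. Our Theorem 4.1 assumes only zero gradient, and we do not know an earlier proof of it for general $m$ and $d$.

Two ingredients of our proof are borrowed. Testing an orthogonality relation against a function with the same sign pattern is the classical device used for orthogonal polynomials and Chebyshev systems (Karlin and Studden, 1966). Our final step amounts to pairing the gradient with the displacement from a global minimum, as in the local analyses of Zhou et al. (2021) and Xu and Du (2023). They bound the resulting error term when the loss is small. We show that, at a critical point, it has the right sign pointwise.

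## 2 Preliminaries

Let $\sigma(t)=\max\{t,0\}$. Let $w_0\in\mathbb R^d$ be the teacher neuron and $w_1,\dots,w_m\in\mathbb R^d$ the student neurons, where $m\ge1$. All of them are assumed nonzero, so that their directions are defined (see Remark 4.2 for zero students). Write $\rho_i=\|w_i\|$ and $u_i=w_i/\rho_i$, and let $\theta_{ij}\in[0,\pi]$ be the angle between $w_i$ and $w_j$. Neuron $i$ is active on the open half-space $H_i=\{x:w_i^{\mathsf T}x>0\}$.

The teacher, the student and the residual are
$$T(x)=\sigma(w_0^{\mathsf T}x),\qquad F(x)=\sum_{i=1}^m\sigma(w_i^{\mathsf T}x),\qquad R=F-T.$$
We call a function $g$ *homogeneous* if $g(tx)=tg(x)$ for all $t>0$. The student $F$ is convex and homogeneous.

For $x\sim\mathcal N(0,I)$, the loss $l=\frac12\mathbb E[R^2]$ has gradient
$$\frac{\partial l}{\partial w_i}=\mathbb E\big[R(x)\,\mathbf 1_{H_i}(x)\,x\big].\tag{1}$$
The system studied by Anonymous (2021) is
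$$(\pi-\theta_{i0})w_0=\Big(\pi\rho_i-\rho_0\sin\theta_{i0}+\sum_{j\ne i}\rho_j\sin\theta_{ij}\Big)u_i+\sum_{j\ne i}(\pi-\theta_{ij})w_j,\qquad 1\le i\le m,\tag{2}$$
where the sums run over students. A configuration is *trivial* if $u_1=\dots=u_m=u_0$ and $\rho_1+\dots+\rho_m=\rho_0$.

System (2) is just the closed form of the zero-gradient condition. We include the standard computation for completeness.

**Observation 2.1.** *System (2) is equivalent to*
$$\mathbb E\big[R(x)\,\mathbf 1_{H_i}(x)\,x\big]=0,\qquad 1\le i\le m.\tag{3}$$

*Proof.* In a plane containing $u_i$ and $u_j$, let $u(\varphi)$ be the unit vector with polar angle $\varphi$, with axes chosen so that $u_i=u(0)$ and $u_j=u(\theta)$ for $\theta=\theta_{ij}$. The component of $x$ orthogonal to this plane contributes nothing below, since it has mean zero and is independent of the planar component. The planar component has mean squared length $2$. Using $2\cos(\varphi-\theta)u(\varphi)=u(\theta)+u(2\varphi-\theta)$, we get
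$$\mathbb E\big[\sigma(w_j^{\mathsf T}x)\mathbf 1_{H_i}x\big]=\frac{\rho_j}{2\pi}\int_{\theta-\pi/2}^{\pi/2}2\cos(\varphi-\theta)u(\varphi)\,d\varphi=\frac{(\pi-\theta)w_j+\rho_j\sin\theta\,u_i}{2\pi}.$$
Sum over $j=1,\dots,m$ and subtract the term $j=0$. ∎

## 3 Alignment phenomenon and the planar case

This section treats $d=2$, the setting of Anonymous (2021).

**Theorem 3.1.** *Let $d=2$. For every $m\ge1$, the solutions of system (2) are exactly the trivial configurations.*

The proof uses one lemma. It involves a single gradient equation, and its function $F$ need not be a network.

**Lemma 3.2.** *(half-plane lemma) Let $F:\mathbb R^2\to\mathbb R$ be convex and homogeneous, with $F(x)\ge\sigma(w_1^{\mathsf T}x)$ for all $x$, and let $R=F-T$. If $\mathbb E[R\,\mathbf 1_{H_1}x]=0$, then $\mathbb E[RT]\ge0$.*

*Proof.* Since $F\ge0$, the set where the residual is negative is
$$N=\{x:R(x)<0\}=\{x:F(x)-w_0^{\mathsf T}x<0\}\subseteq H_0.$$
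The function $F(x)-w_0^{\mathsf T}x$ is homogeneous and convex, hence also continuous. So $N$ is an open convex cone: it is either empty or an open sector of angle at most $\pi$.

We claim that $N\subseteq H_1$. Suppose not. Then at most one of the two boundary rays of $N$ lies in $H_1$, because the convex sector between two rays of $H_1$ stays in $H_1$. Hence $N\cap H_1$ is empty, or all of $H_1$, or the part of $H_1$ on one side of a line through the origin. In each case there is a vector $a\neq0$ with
$$N\cap H_1=\{x\in H_1:a^{\mathsf T}x<0\};$$
in the first two cases, take $a=w_1$ and $a=-w_1$ respectively. Thus $R(x)\,a^{\mathsf T}x\ge0$ on $H_1$, while $\mathbb E[R\,\mathbf 1_{H_1}a^{\mathsf T}x]=0$ by hypothesis. By continuity, $R=0$ on $H_1$. Then $T=F>0$ on $H_1$, so $H_1\subseteq H_0$. Nested half-planes bounded by lines through the origin coincide, so $N\subseteq H_0=H_1$, a contradiction.

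Now let
$$D(x)=T(x)-\mathbf 1_{H_1}(x)\,w_0^{\mathsf T}x.$$
This function is non-negative because $T(x)=\max\{w_0^{\mathsf T}x,0\}$. It vanishes on $H_0\cap H_1$, which contains $N$. Hence $RD\ge0$ everywhere, and the hypothesis gives $\mathbb E[RT]=\mathbb E[RD]\ge0$. ∎

*Proof of Theorem 3.1.* A trivial configuration has $R=0$, so it satisfies (3). Conversely, assume (3). Since $F(x)=\sum_{i=1}^m\mathbf 1_{H_i}(x)\,w_i^{\mathsf T}x$, we have $\mathbb E[RF]=0$. Lemma 3.2 now gives
$$\mathbb E[R^2]=\mathbb E[RF]-\mathbb E[RT]\le0.$$
By continuity, $F=T$ everywhere. In particular $T>0$ on each $H_i$, so $H_i\subseteq H_0$, which means $u_i=u_0$. Evaluating $F=T$ at $u_0$ gives $\rho_1+\dots+\rho_m=\rho_0$. ∎

**Remark 3.3.** The deduction of alignment from (3) uses only that $x$ has a positive density and a finite second moment. In the plane, zero gradient therefore implies alignment for every such input distribution.

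**Remark 3.4.** We neither use nor prove the determinant condition of Anonymous (2021). That paper proposes to derive it with the help of its Conjecture 5.5, which asserts that for any angular distance function and $m\ge3$, one of the associated matrices $M_1,\dots,M_m$ has non-positive determinant. In this generality the conjecture fails. Take $f(\theta)=1+\sigma(1-\theta)$. It defines a positive semi-definite kernel on the circle, because $\sigma(1-\theta)$ is the length of the overlap of two arcs of length $1$ with centers $\theta$ apart. For the polar angles $0,1,2,3$, the matrix $M_1$ has columns $(1,1,1)$, $(1,2,1)$, $(1,1,2)$. So $\det M_1=1$, and likewise $\det M_2=\det M_3=1$. This example says nothing about the condition for the ReLU kernel itself.

## 4 Analysis of general dimension

The planar proof is complete, and this section is an extension. Lemma 3.2 singles out only $w_0$ and $w_1$, which always lie in a plane. It therefore suffices to average out the other directions while preserving convexity and homogeneity.

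**Theorem 4.1.** *For every $d\ge1$ and $m\ge1$, the solutions of system (2) are exactly the trivial configurations.*

*Proof.* For $d=1$, regard the weights as vectors in $\mathbb R^2$, which does not change (2). Now let $d\ge3$ and assume (3). It is enough to show $\mathbb E[RT]\ge0$, since no other step in the proof of Theorem 3.1 depends on the dimension.

Fix a two-dimensional subspace $P$ containing $w_0$ and $w_1$. Write $x=y+z$ with $y\in P$ and $z\perp P$, and write $y=r\omega$ with $r=\|y\|$. Then $r,\omega,z$ are independent, $\mathbb E[r^2]=2$, and $z$ has the same law as $-z$. For $v\in P$ and $t\in\mathbb R$, define
$$G(v,t)=\tfrac12\,\mathbb E_{r,z}\big[r\,F(rv+tz)\big],\qquad \Phi(v)=G(v,\|v\|).$$
The function $G$ is jointly convex and homogeneous, hence subadditive. It is even and convex in $t$, hence non-decreasing in $t\ge0$. Therefore
$$\Phi(v+v')\le G(v+v',\|v\|+\|v'\|)\le\Phi(v)+\Phi(v').$$
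Since $\Phi$ is also homogeneous, it is convex. Moreover, $F(rv+tz)\ge r\,\sigma(w_1^{\mathsf T}v)$ gives $\Phi(v)\ge\sigma(w_1^{\mathsf T}v)$.

Let $g$ be a measurable homogeneous function on $P$ that is bounded on the unit circle. By independence,
$$\mathbb E[F(x)g(y)]=\mathbb E[g(\omega)\,rF(r\omega+z)]=2\,\mathbb E[g(\omega)\Phi(\omega)]=\mathbb E[\Phi(y)g(y)].$$
As $T(x)=T(y)$, it follows that
$$\mathbb E[R(x)g(y)]=\mathbb E[(\Phi-T)(y)\,g(y)].\tag{4}$$

Take for $g$ each of the two coordinates of $\mathbf 1_{H_1}(y)\,y$. Since $\mathbf 1_{H_1}(y)=\mathbf 1_{H_1}(x)$, the left side of (4) vanishes by (3). So Lemma 3.2 applies to $\Phi$ on $P$ and gives $\mathbb E[(\Phi-T)(y)\,T(y)]\ge0$. By (4) with $g=T$, this says $\mathbb E[RT]\ge0$. ∎

**Remark 4.2.** Every local minimum of $l$ has zero loss, even if students are allowed to vanish. The all-zero configuration is not a local minimum, since setting $w_1=tw_0$ with $0<t<1$ multiplies its loss by $(1-t)^2$. At any other local minimum, the nonzero students satisfy (3), and Theorem 4.1 applies to them.

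## 5 Conclusion

We proved that, for one ReLU teacher and Gaussian inputs, zero gradient forces all nonzero students to align with the teacher, at every width and in every dimension. The width plays no role because the key lemma sees the student only as a convex homogeneous function that dominates one of its neurons. The assumption of a single teacher neuron is what makes the set where the student underestimates the teacher convex.
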